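\documentclass[a4paper,twoside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\N}{\mathscr{N}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\out}{out}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Leader-Follower dynamics on a slowly growing sparse social graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
In the Leader-Follower model, leaders are known to win over a population that already lies within one confidence threshold of their target. We prove that on a sparse, slowly growing social graph they win over almost everyone for every threshold $\epsilon\in(0,1)$. Opinions lie in $[-1,1]$ and start independently from a law spread over this interval, such as the uniform law. Leaders hold the target and count as ordinary neighbors. The social graph is an inhomogeneous random graph in which some agents are much less sociable than others. Fix $\eta>0$, and suppose that the graph gains edges slowly enough while its degree parameter passes from a large constant $D$ to $D+\eta$. Then, with probability tending to one, any fixed positive fraction of leaders brings all but $\eta n$ of the $n$ agents to the target. Without leaders, and if growth then stops, all but $\eta n$ agents converge to one common opinion.

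This proves a version of the vanishing consensus threshold that Schawe, Fontaine and Hern\'andez observed numerically on static networks. Static graphs and Erd\H{o}s--R\'enyi graphs are not covered.
\end{abstract}

\maketitle

\section{Introduction}
The Leader-Follower model of \cite{zhao} adds agents with a target opinion to the Hegselmann-Krause model \cite{HK}. Li \cite{Li} placed it on a social graph and allowed the degree of trust in the leaders to change with time. We consider one leader group $L$ with target $g\in[-1,1]$, one follower group $F$, and a common confidence threshold $\epsilon\in(0,1)$. Put $V=L\cup F=\{1,\ldots,n\}$. The opinions $x_i(t)\in[-1,1]$ evolve by
\begin{equation}\label{model}
x_i(t+1)=\frac{1}{|\N_i(t)|}\sum_{j\in\N_i(t)}x_j(t),\quad i\in F,\qquad\qquad x_i(t)=g,\quad i\in L,
\end{equation}
where
$$\begin{array}{rcl}
G(t)&=&(V,E(t)),\ \hbox{the undirected social graph at time }t,\vspace{2pt}\\
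\N_i(t)&=&\{i\}\cup\{j:\ ij\in E(t),\ |x_i(t)-x_j(t)|\le\epsilon\}.
\end{array}$$
This is the model of \cite{Li} with the leaders started at their target and with degree $\beta_i(t)=|\N_i(t)\cap L|/|\N_i(t)|$. Such leaders are also called radicals \cite{HK2} or closed-minded agents \cite{CW}. When $L=\emptyset$, \eqref{model} is the synchronous Hegselmann-Krause model on a social graph.

The main question is when a few leaders dominate the population. The sufficient conditions in \cite{Li,Li2} ask that every follower know a leader and that all opinions come within $\epsilon$ of a target. Control results such as \cite{WCB} let a leader travel to the followers. The difficulty for a leader who stays put is that the followers may form clusters farther than $\epsilon$ from it and from each other.

Simulations suggest that sparse social graphs behave differently from complete ones. Schawe, Fontaine and Hern\'andez \cite{SFH} found that on sparse random graphs, without leaders, the threshold for one opinion to hold nearly the whole population seems to vanish as $n\to\infty$. They attributed this to \emph{bridges}, chains of agents that slowly draw distant clusters together. Bridges made of one agent appear in \cite{BHT}, and bridging on growing networks is simulated in \cite{casc}. Unanimity is a different matter \cite{Fort}; the lower bound on its probability in \cite{LL}, for a continuous-time version, needs a threshold larger than the radius of the opinion space. We know of no earlier proof that bridges bring a sparse random society close to consensus for arbitrarily small thresholds.

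The model we study has the following features:
\begin{itemize}
\item Each agent is a leader with probability $q\in[0,1)$, and each follower has an initial opinion with law $\mu$ on $[-1,1]$.
\item Each agent $i$ has a \emph{sociability} $w_i$ with law $\nu$ on $(0,1]$. All these choices are independent.
\item Given these choices, each pair $ij$ has an independent exponential clock of rate $w_iw_j/n$. The graph $H(s)$ consists of the pairs whose clock has rung by $s$.
\item $G(t)=H(s_t)$ for a deterministic \emph{schedule} $0\le s_0\le s_1\le\cdots$, which may depend on $n$.
\end{itemize}
Thus $H(s)$ is an inhomogeneous random graph of the type in \cite{NR}, with expected degrees at most $s$. Put $\rho=\min\{\epsilon/60,(1-\epsilon)/6\}$. We assume throughout that
\begin{itemize}
\item[(A1)] $\mu$ gives positive mass to every closed subinterval of $[-1,1]$ of length $\rho$;
\item[(A2)] for some $\kappa>0$, we have $\nu([u,2u])\ge u^\kappa$ for all small $u>0$.
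\end{itemize}
Uniform laws satisfy both. Assumption (A2) also holds if all agents have sociability $1$, except for an arbitrarily small fixed fraction with uniform sociability.

In graph terms, the \emph{length} of a social edge is the opinion distance between its ends. An edge is \emph{active} if its length is at most $\epsilon$, and its ends then \emph{see} each other. The word \emph{neighbor} means social neighbor. A schedule \emph{crosses $[D,D+\eta]$ with mesh $\lambda$} if every closed subinterval of length $\lambda$ contains some $s_t$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$ with $\epsilon,g,q,\mu,\nu,\eta,D$ fixed.

\section{Main results}
In the results below, $K$ is a constant depending only on $\epsilon$ and $\kappa$. Theorem~\ref{Thm:leaders} holds however small the threshold and the fraction of leaders are, and wherever the target lies. Slow growth is needed only for a short stretch, during which the expected number of new neighbors of an agent is at most $\eta$. Before and after it the schedule is arbitrary.

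\begin{theorem}\label{Thm:leaders}
Assume (A1), (A2) and $q>0$. For every $\eta\in(0,1)$ there is $D^*$ such that the following holds with high probability whenever $D\ge D^*$ and the schedule crosses $[D,D+\eta]$ with mesh $D^{-K}$. All but at most $\eta n$ agents stay within $\eta$ of $g$ at all times $t$ with $s_t\ge D+\eta$, and their opinions converge to $g$.
\end{theorem}

The simplest schedule starts from the empty graph and grows at a constant pace. Applying Theorem~\ref{Thm:leaders} for each $\eta$ gives the following.

\begin{corollary}\label{Cor}
Assume (A1), (A2), $q>0$, and $s_t=\lambda_nt$ with $0<\lambda_n\to0$. Then the fraction of agents whose opinion converges to $g$ tends to $1$ in probability.
\end{corollary}

Here the social graph is eventually complete, and the conclusion can fail if it is complete from the start. Let $g=-1$ and $h=\epsilon/(k+1/2)\le\rho$ for an integer $k$. Let $\mu$ put mass $1-\zeta$ at $1$ and spread mass $\zeta<h/4$ uniformly over the points $1-jh\in[-1,1]$, $j\ge0$. On the complete graph, after one step, the followers with $j\le k$ lie above $1-2\zeta-o(1)$ and all other agents lie below $1-\epsilon-h/2+o(1)$. This gap exceeds $\epsilon$ and never closes, so the leaders win at most a fraction $\zeta+o(1)$ of the followers.

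Theorem~\ref{Thm:HK} concerns the Hegselmann-Krause model itself, on a graph that stays sparse forever. It applies, for instance, to $s_t=\min\{D+tD^{-K},D+\eta\}$.

\begin{theorem}\label{Thm:HK}
Assume (A1), (A2) and $q=0$. For every $\eta\in(0,1)$ there is $D^*$ such that the following holds with high probability whenever $D\ge D^*$, the schedule crosses $[D,D+\eta]$ with mesh $D^{-K}$, and $s_t\le D+\eta$ for all $t$. All but at most $\eta n$ opinions converge to one common limit.
\end{theorem}

Both theorems rest on the fact that two large clusters cannot coexist for long. We bound the total squared length of the active edges over all time by a constant times $D^2n$. The graph contains many motionless paths, which one new edge turns into bridges. If two large clusters coexist, most of these bridges stay attached, and together they exceed the bound.

The constants are very large and do not reach the degrees simulated in \cite{SFH}. We do not treat a static graph, equal sociabilities, opinions in higher dimension, or the constant degrees $\beta_i$ of \cite{zhao}.

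\section{The follower group model}
In this section the social graphs are arbitrary, subject to $E(t)\subset E(t+1)$, and $C$ denotes absolute constants.

\begin{lemma}\label{L:orient}
For any orientation of a finite graph, any real function $f$ on its vertices, and either sign,
$$\sum_v\big(\deg(v)-3\out(v)\big)f_v^2\le2\sum_{uv}(f_u\pm f_v)^2.$$
If every vertex set $S$ spans at most $A|S|/2$ edges, there is an orientation with all out-degrees at most $A$.
\end{lemma}

\begin{proof}
For an edge directed from $v$ to $u$, use $f_u^2+f_v^2\le3f_v^2+2(f_u\pm f_v)^2$, and sum. For the second statement, repeatedly remove a vertex of least degree and direct its remaining edges away from it.
\end{proof}

Let $\A(t)$ be the set of ordered pairs $(i,j)$ with $j\in\N_i(t)$. For $\psi\in C^2[-1,1]$ define
$$\tau_t=\sum_{\A(t)}(x_i(t)-x_j(t))^2,\qquad Q^\psi_t=\sum_{\A(t)}\big(\epsilon^2-(x_i(t)-x_j(t))^2\big)\psi(x_i(t)),$$
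and $\Gamma_t=Q^1_{t+1}-Q^1_t$. Up to a constant, $-Q^1$ is the usual energy \cite{RMF,Li}, and $\tau_t$ is the active energy of \cite{Mart}. Sums like $\sum_t\tau_t$ are studied in \cite{Chaz}. The weight $\psi$ is what lets us obtain a bound linear in $n$.

\begin{lemma}\label{L:energy}
\begin{enumerate}
\item[(a)] $\Gamma_t\ge0$ and $\sum_{\A(t)}(x_i(t+1)-x_j(t+1))^2\le9\tau_t$.
\item[(b)] If $\psi'(g)=0$ or $L=\emptyset$, then $|Q^\psi_{t+1}-Q^\psi_t|\le C\|\psi\|_{C^2}(\tau_t+\Gamma_t)$.
\item[(c)] If $A\ge1$ and every set $S$ spans at most $A|S|/2$ edges of $G(t_1)$, then $\sum_{t<t_1}(\tau_t+\Gamma_t)\le CA^2n/\epsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop $t$ from the notation and mark time $t+1$ by a star. Put $d_{ij}=x_j-x_i$, $f_i=x_i^\star-x_i$ and $M=\sum_i|\N_i|f_i^2$. For a follower, $\sum_{j\in\N_i}d_{ij}=|\N_i|f_i$, and for a leader $f_i=0$. Hence $M=\sum_\A f_id_{ij}$, and $M\le\tau$ by Cauchy--Schwarz. Also $\sum_\A(f_i-f_j)^2\le4M$, which gives the second part of (a) and
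\begin{equation}\label{e:len}
\sum_\A|d_{ij}^2-d_{ij}^{\star2}|\le8\sqrt{\tau M}.
\end{equation}
For ordered pairs with $i=j$ or $ij\in E^\star$, let
$$b_{ij}=(\epsilon^2-d_{ij}^{\star2})_+-\mathbf 1_{\A}(i,j)\,(\epsilon^2-d_{ij}^{\star2})\ge0,\qquad B=\sum b_{ij}.$$
Since $\A$ is symmetric,
\begin{equation}\label{e:Gamma}
\Gamma=\sum_\A(d_{ij}^2-d_{ij}^{\star2})+B=4M-\sum_\A(f_i-f_j)^2+B=\sum_\A(f_i+f_j)^2+B.
\end{equation}
This proves (a) and $B\le\Gamma$. For general $\psi$,
$$Q^{\psi\star}-Q^\psi=\sum_\A(\epsilon^2-d_{ij}^2)\big(\psi(x_i^\star)-\psi(x_i)\big)+\sum_\A(d_{ij}^2-d_{ij}^{\star2})\psi(x_i^\star)+\sum b_{ij}\psi(x_i^\star).$$
Under the hypothesis of (b), $|\N_i|\psi'(x_i)f_i=\psi'(x_i)\sum_{j\in\N_i}d_{ij}$ for every $i$. Taylor's formula, \eqref{e:len} and $\sum_\A d_{ij}^2|f_i|\le\sqrt{\tau M}$ now give
\begin{equation}\label{e:psi}
\Big|Q^{\psi\star}-Q^\psi+\frac{\epsilon^2}{2}\sum_\A\big(\psi'(x_j)-\psi'(x_i)\big)d_{ij}\Big|\le C\|\psi\|_{C^2}\big(\sqrt{\tau M}+\Gamma\big),
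\end{equation}
and (b) follows.

For (c), apply Lemma~\ref{L:orient} with the plus sign to the active edges. By \eqref{e:Gamma}, whose diagonal terms add up to $4\sum_if_i^2$, we obtain $M\le A\Gamma$. Take $\psi(x)=(x-g)^2$ in \eqref{e:psi}. Then
$$\epsilon^2\tau\le Q^\psi-Q^{\psi\star}+C\big(\sqrt{A\tau\Gamma}+\Gamma\big),\quad\hbox{so}\quad\frac{\epsilon^2}{2}\tau\le Q^\psi-Q^{\psi\star}+\frac{CA\Gamma}{\epsilon^2}.$$
Sum over $t<t_1$, using $0\le Q_t^\psi\le4Q_t^1\le8\epsilon^2An$ and $\sum_{t<t_1}\Gamma_t\le2\epsilon^2An$.
\end{proof}

Next we build the bridges. A \emph{zigzag} is a finite sequence in $[-1,1]$ whose increments alternate in sign and have modulus in $[\epsilon+3\rho,\epsilon+9\rho]$. Note that $\epsilon+9\rho\le1.15\epsilon$. Fix a finite set $\mathscr C\subset[-1,1]$ that comes within $\rho/2$ of every point.

\begin{lemma}\label{L:zigzag}
There is $\ell=\ell(\epsilon)$ such that for every $c\in\mathscr C$ there are a zigzag $z^-(c)$ from $-0.35\epsilon$ to $c$ whose first step is up, and a zigzag $z^+(c)$ from $0.35\epsilon$ to $c$ whose first step is down, each with between $2$ and $\ell$ steps.
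\end{lemma}

\begin{proof}
Let $r=\epsilon+6\rho\le1$. If $y,y'\in[-1,1-r]$ and $|y-y'|\le3\rho$, one step up by $r$ and one step down lead from $y$ to $y'$. So every point of $[-1,1-r]$ can be reached from $-0.35\epsilon$. One more step up reaches every point of $[r-1,1]$. These intervals cover $[-1,1]$. Reflection gives $z^+(c)$.
\end{proof}

\begin{lemma}\label{L:fuse}
Let $z_0=c,z_1,\ldots,z_{k+1}=c'$ be $z^-(c)$ reversed, followed by $z^+(c')$. Let $v_1,\ldots,v_k$ be followers and $v_0,v_{k+1}$ two other agents. Call the pair corresponding to $\mp0.35\epsilon$ the \emph{middle edge}. Assume that during $[t_0,t_2]$:
\begin{itemize}
\item $v_i$ has no neighbors other than $v_{i\pm1}$, and $|x_{v_i}(t_0)-z_i|\le\rho$, for $1\le i\le k$;
\item $v_0$ stays within $\rho$ of $c$, and $v_{k+1}$ stays within $\rho$ of $c'$;
\item the middle edge appears at time $t_1$, when all other edges $v_iv_{i+1}$ are present.
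\end{itemize}
Then all edges $v_iv_{i+1}$ are active at all times in $[t_1+\ell,t_2]$.
\end{lemma}

\begin{proof}
Before $t_1$ all edges of the path that are present are longer than $\epsilon$, so $v_1,\ldots,v_k$ do not move. Consider a reference path that starts from $(z_i)$ at time $t_1$, with both ends held fixed. Its increments $d_i=z_{i+1}-z_i$ alternate in sign, including the middle one, which is $0.7\epsilon$. We claim that at time $t_1+j$:
\begin{enumerate}
\item the edges at most $j$ places from the middle edge have length at most $0.9\epsilon$, and all other edges are unchanged;
\item the edges exactly $j$ places from it have their original sign and length at least $0.5\epsilon$.
\end{enumerate}
This holds for $j=0$. Assume it for $j$. Let $n_i\in\{2,3\}$ be the number of opinions averaged by $v_i$, with $n_i=\infty$ at the ends. An active increment is updated to
$$\Big(1-\frac1{n_i}-\frac1{n_{i+1}}\Big)d_i+\frac{d_{i-1}}{n_i}+\frac{d_{i+1}}{n_{i+1}},$$
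with inactive increments replaced by $0$. So its modulus stays at most $0.9\epsilon$. The outer end of an outermost active edge, unless it is an end of the path, moves by half the length of that edge. Since signs alternate, it moves toward its next neighbor, which is at rest. The next edge therefore keeps its sign and gets a length between $\epsilon-0.45\epsilon$ and $1.15\epsilon-0.25\epsilon$. This proves the claim.

In the reference path every length is at most $\epsilon-2\rho$ or at least $\epsilon+3\rho$. Averaging does not increase the largest deviation between two configurations. By induction, the actual path stays within $\rho$ of the reference path and has the same active edges.
\end{proof}

\section{The social graph model}
We condition on the leader set, the sociabilities and the initial opinions. By the law of large numbers, we may assume that the finitely many empirical averages used below are close to their expectations. Let $m(S)=\frac1n\sum_{v\in S}w_v$ be the \emph{mass} of $S$, and let $\deg_s(v,S)$ be the number of neighbors of $v$ in $S$ in the graph $H(s)$. Uniformly in $v$, $S$ and $s\le2D$,
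\begin{equation}\label{e:mean}
\E\deg_s(v,S)=sw_vm(S)+o(1).
\end{equation}
We use the following form of the Efron--Stein inequality. Suppose that a random count ignores clocks larger than $2D$, and changes by at most $2$ when one clock is changed. Each clock is below $2D$ with probability $O(1/n)$, so the count has variance $O(n)$. Hence it is within $o(n)$ of its mean with high probability.

\begin{lemma}\label{L:graph}
Fix $\xi\in(0,1)$ and a deterministic family of at most $n$ values $s\ge1$. For large $D$, with high probability:
\begin{enumerate}
\item[(a)] every set $S$ spans at most $(6D|S|/n+\sqrt D)|S|$ edges of $H(2D)$;
\item[(b)] for every $s$ in the family and all $U,S\subset V$,
$$\Big|\sum_{v\in U}\big(\deg_s(v,S)-\E\deg_s(v,S)\big)\Big|\le\xi(s\wedge n)|U|+4n/\xi;$$
\item[(c)] the set $W$ of agents that gain more than $\sqrt D$ neighbors between $H(D)$ and $H(D+1)$ has $|W|\le ne^{-\sqrt D}$.
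\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|S|=k=un$ and $A=6Du+\sqrt D$. By Chernoff's bound, the probability that some such set spans at least $Ak$ edges is at most $[(e/u)(eDu/A)^A]^k$. Since $eDu/A\le\min\{1/2,e\sqrt Du\}$, the bracket is at most $4e^3D2^{-\sqrt D}u\le u/2$. Finally, $\sum_{k=1}^n(k/2n)^k\to0$.

(b) The sum $Y=\sum_{v\in U}\deg_s(v,S)$ consists of independent terms in $[0,2]$, and $\E Y\le(s\wedge n)|U|$. So $\E e^{\pm\xi(Y-\E Y)/2}\le e^{\xi^2\E Y/2}$, and the inequality fails with probability at most $2e^{-2n}$. There are at most $n4^n$ choices of $s,U,S$.

(c) An agent gains at most one neighbor on average, so it belongs to $W$ with probability at most $1/\lceil\sqrt D\rceil!$. Apply the Efron--Stein bound.
\end{proof}

Call $v$ \emph{typical for $(s,S)$} if $|\deg_s(v,S)-\E\deg_s(v,S)|\le2\xi(s\wedge n)$. Applying (b) to the agents that deviate upward, and to those that deviate downward, shows that for every $S$,
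\begin{equation}\label{e:typ}
\hbox{at most }\ \frac{8n}{\xi^2(s\wedge n)}\ \hbox{ agents are not typical for }(s,S).
\end{equation}
As is standard for sparse random graphs, we enlarge bad sets until few edges lead into them. The \emph{closure} $\overline S$ is obtained from $S$ by repeatedly adding any agent that has at least $5\sqrt D$ neighbors, in $H(2D)$, in the current set. It is increasing in $S$.

\begin{lemma}\label{L:small}
Fix $\gamma>0$, let $D$ be large, and assume Lemma~\ref{L:graph}(a).
\begin{enumerate}
\item[(a)] If $|S|\le n/(12\sqrt D)$, then $|\overline S|\le2|S|$, and at most $D^{-1/3}|S|$ agents have $\gamma D$ or more neighbors in $S$ in $H(2D)$.
\item[(b)] Let $H'$ be a subgraph of $H(2D)$ with minimum degree at least $\gamma D$. If a function $f$ on its vertices has support of size at most $\gamma n/100$, then
$$\sum_vf_v^2\le\frac{4}{\gamma D}\sum_{uv\in H'}(f_u-f_v)^2.$$
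\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S\ne\emptyset$. Any set of size at most $2|S|$ spans at most $4\sqrt D|S|$ edges. Adding $|S|$ agents in the closure process would produce $5\sqrt D|S|$ edges, which is impossible. Next, let $U$ be any set of at most $|S|$ agents that each have $\gamma D$ or more neighbors in $S$. Then $U\cup S$ spans at least $\gamma D|U|/2$ edges, so $|U|\le8|S|/(\gamma\sqrt D)\le D^{-1/3}|S|$. As this is less than $|S|$, the bound holds for the set of all such agents.

(b) Each subset $S$ of the support spans at most $\gamma D|S|/12$ edges. Orient the edges inside the support with out-degrees at most $\gamma D/6$, and direct the edges that leave it toward it. Now apply Lemma~\ref{L:orient} with the minus sign.
\end{proof}

Let $z_0,\ldots,z_j$ be one of the zigzags of Lemma~\ref{L:zigzag}. A \emph{half-fuse} of this type is a connected component of $H(s)$ that is a path of $j$ followers, with sociabilities in $[1/D,2/D]$ and initial opinions within $\rho$ of $z_0,\ldots,z_{j-1}$ in this order. Its first agent is the \emph{head} and its last is the \emph{tail}. All its edges are longer than $\epsilon$, so its agents keep their initial opinions as long as $s_t\le s$.

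\begin{lemma}\label{L:half}
Let $p_0=\lceil(\kappa+1)\ell\rceil+1$, let $D$ be large and $s\in[D,2D]$. With high probability, for any two types, $H(s)$ contains two disjoint families of half-fuses, one of each type, each of size at least $nD^{-p_0}$.
\end{lemma}

\begin{proof}
By (A1) and (A2), there are at least $c_1nD^{-\kappa}$ candidates for each position, with $c_1>0$ independent of $D$. A given sequence of $j$ distinct candidates has each path edge with probability at least $1/(2Dn)$. It has no other incident edge with probability at least $e^{-4j}$. So the expected number of half-fuses of each type is at least $c_2nD^{-(\kappa+1)\ell}$, with $c_2>0$ independent of $D$. The Efron--Stein bound finishes the proof.
\end{proof}

\section{The follower group model on the random social graph}
We first fix the constants. Put
$$p=2p_0+19,\qquad J=3p+3,\qquad K=p+7,\qquad R=\lfloor4/\epsilon\rfloor+1.$$
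Given $\eta$, let $\theta>0$ be at most $\rho$, $\eta$ and $\E w_1/10$, and also at most $q\,\E w_1/2$ if $q>0$. It will be restricted once more in the proofs of the theorems. Define
$$\theta_0=\theta,\qquad\theta_{i+1}=\frac{\epsilon\,\theta_i^2}{10^4\,4^J(R+1)},\qquad\delta=\frac{\epsilon^2\theta_{R+1}^4}{10^5},\qquad\xi=\frac{\delta^4}{100}.$$
We take $D$ large in terms of all of these, and then $n$ large. From now on $C$ may depend on everything except $D$ and $n$. Divide $[-1,1]$ into at most $3/\delta$ \emph{bins} of length at most $\delta$.

Let $\sigma=D^{-4}$. For $0\le i\le\lfloor\eta/\sigma\rfloor-2$, the times $t$ with $s_t\in[D+i\sigma,D+(i+1)\sigma)$ form a \emph{block}. Cutting this interval into $J+2$ equal parts cuts the block into $J+2$ \emph{periods}. By the mesh condition, each period contains at least $\Lambda=D^{p+2}$ times. A block is \emph{quiet} if the sum of $\tau_t+\Gamma_t$ over it is at most $n/D$.

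We assume the conclusions of Lemmas~\ref{L:graph} and~\ref{L:half} at $s=s_{t_0}$ for the first time $t_0$ of every block. For these $s$, Lemma~\ref{L:graph}(b) and \eqref{e:mean} show that
\begin{equation}\label{e:cross}
\hbox{disjoint sets of mass at least $\delta^2$ are joined by at least $\delta^4Dn/2$ edges.}
\end{equation}

A \emph{decomposition} at time $t_0$ consists of a pair $(a,b)=(\theta_i,(R+1)\theta_{i+1})$ with $0\le i\le R$, bin midpoints $c_1<\cdots<c_k$ more than $\epsilon-\delta$ apart, called \emph{centers}, and sets $Z_1,\ldots,Z_k$ with union $Z$, such that $k\ge1$ and:
\begin{itemize}
\item[(D1)] every $v\in Z_l$ has $w_v\ge b$ and $|x_v(t_0)-c_l|\le3\delta$; moreover $m(Z_l)\ge a/2$ and $m(V\setminus Z)\le3b$;
\item[(D2)] in $G(t_0)$, every $v\in Z$ has at most $2Dw_v$ neighbors, at least $aDw_v/2$ of them in each $Z_l$, and at most $3bDw_v$ of them outside $Z$;
\item[(D3)] the agents whose distance to the nearest center lies in $[4\delta,9\delta]$ have mass at most $3\delta$;
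\item[(D4)] if $q>0$, then $g$ is within $3\delta$ of a center.
\end{itemize}
Put $\delta_j=4^j\cdot30b/a$, so that $7\delta\le\delta_0$ and $\delta_J=0.003a\epsilon$. Since opinions differ by at most $2$, every follower $v$ satisfies:
\begin{equation}\label{e:avg}
\begin{array}{l}
\hbox{if }P\subset\N_v(t),\ |P|\ge aDw_v/3\hbox{ and }|\N_v(t)\setminus P|\le5bDw_v,\\
\hbox{then $x_v(t+1)$ is within $\delta_0$ of the mean opinion of $P$ at time $t$.}
\end{array}
\end{equation}

\begin{lemma}\label{L:decomp}
There is a quiet block, and there is a decomposition at the first time $t_0$ of every quiet block.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:graph}(a), Lemma~\ref{L:energy}(c) applies with $A=14D$. So the sum of $\tau_t+\Gamma_t$ over all blocks is at most $CD^2n$. There are at least $\eta D^4/2$ blocks, so one is quiet.

Call a bin \emph{full} if its agents at time $t_0$ have mass at least $\delta^2$. The other bins have total mass at most $3\delta$. If two full bins had midpoints at a distance in $[2\delta,\epsilon-\delta]$, then \eqref{e:cross} would give $\tau_{t_0}\ge\delta^6Dn/2>n$. So having midpoints less than $2\delta$ apart is an equivalence relation on the full bins. Choose one midpoint in each class, and call the agents within $3\delta$ of it a \emph{cluster}. The chosen points are more than $\epsilon-\delta$ apart, so there are at most $R$ clusters.

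Choose $i\le R$ such that no cluster has mass in $[\theta_{i+1},\theta_i)$. This fixes $(a,b)$. Let $A_1,\ldots,A_k$ be the clusters of mass at least $a$, and take their chosen points as centers. The agents outside them have mass at most $R\theta_{i+1}+3\delta\le b$, so $k\ge1$. Property (D3) holds because the agents it describes lie in no full bin. Property (D4) holds because the leaders have mass at least $\theta$.

Let $Y$ consist of the agents that lie outside $\bigcup A_l$ or have $w_v<b$. Then $m(Y)\le2b$. Let $B$ be the closure of the set of agents that are not typical, at $s=s_{t_0}$, for one of the sets $V$, $Y$, $A_l\setminus Y$. By \eqref{e:typ} and Lemma~\ref{L:small}(a), $|B|\le Cn/D$. Put $Z_l=A_l\setminus(Y\cup B)$. Then (D1) holds. Each $v\in Z$ is typical for the listed sets and has fewer than $5\sqrt D$ neighbors in $B$. As $\xi\le b^2/100$, \eqref{e:mean} gives (D2).
\end{proof}

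The ends of our bridges will form a set of density only $D^{-p}$. The next lemma shows that the agents who leave their center are rarer still.

\begin{lemma}\label{L:stable}
Consider a quiet block and any decomposition at its first time $t_0$. All but at most $5nD^{-p-1}$ agents of $Z$ stay within $\delta_J$ of their own center during the first two periods.
\end{lemma}

\begin{proof}
Let $S_j$ be the set of agents of $Z$ that are more than $\delta_j$ from their own center at some time in the first $J+2-j$ periods. These sets decrease with $j$. We prove two claims:
\begin{enumerate}
\item $|S_0|\le Cn/D$.
\item $|S_{j+1}|\le n/\Lambda+ne^{-\sqrt D}+D^{-1/3}|S_j|$ for $0\le j<J$.
\end{enumerate}
Together they give $|S_J|\le2n/\Lambda+2ne^{-\sqrt D}+nD^{-J/3}\le5nD^{-p-1}$.

\emph{Claim 1.} Let $X$ be the set of agents that, at some time $t$ of the block, have an active edge whose length exceeds $\delta$ at time $t$ or $t+1$. By Lemma~\ref{L:energy}(a), $|X|\le10n/(\delta^2D)$. An agent outside $X$ moves by at most $\delta$ per step and never loses an active edge during the block. Let $H'$ be the union of the subgraphs of $G(t_0)$ induced on the sets $Z_l\setminus\overline X$. Its edges are active at $t_0$, hence active and of length at most $\delta$ throughout the block. By (D2), its minimum degree is at least $\gamma D$, where $\gamma=ab/3$.

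Let $d(x)$ be the distance from $x$ to the nearest center. Take a smooth $\psi$ with values in $[0,1]$ and $\|\psi\|_{C^2}\le C$, equal to $1$ where $d\in[5\delta,8\delta]$ and to $0$ where $d\notin[4\delta,9\delta]$. If $q>0$, then $\psi'(g)=0$ by (D4). By (D3), \eqref{e:mean} and Lemma~\ref{L:graph}(b), $Q^\psi_{t_0}\le4\delta Dn$. By Lemma~\ref{L:energy}(b), $Q^\psi_t\le5\delta Dn$ throughout the block. A vertex of $H'$ at which $\psi=1$ contributes at least $\gamma D\epsilon^2/2$ to $Q^\psi_t$. So at any time there are at most $10\delta n/(\gamma\epsilon^2)\le\gamma n/100$ such vertices.

Now take a $1/\delta$-Lipschitz $\varphi\ge0$, equal to $1$ where $d\in[6\delta,7\delta]$ and to $0$ where $d\notin[5\delta,8\delta]$. Lemma~\ref{L:small}(b) gives
$$\sum_{v\in H'}\varphi(x_v(t))^2\le\frac{4\tau_t}{\gamma D\delta^2}\le\tau_t.$$
A vertex of $H'$ that belongs to $S_0$ must have $\varphi=1$ at some time of the block, because its steps are at most $\delta$. Therefore $|S_0|\le|\overline X|+\sum_t\tau_t\le Cn/D$.

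\emph{Claim 2.} By Lemma~\ref{L:small}(a), at most $D^{-1/3}|S_j|$ agents have $b^2D$ or more neighbors in $S_j$. Let $v\in S_{j+1}\cap Z_l$ be neither one of these nor in $W$. We show that $v$ has an active edge longer than $\delta$ during a whole period. In a quiet block at most $n/(D\Lambda\delta^2)\le n/\Lambda$ agents do so, and the claim follows.

The agent $v$ moves, so it is a follower. Call its $G(t_0)$-neighbors in $Z\setminus S_j$ \emph{steady}. During the first $J+2-j$ periods they stay within $\delta_j$ of their centers. The number $n_i$ of steady neighbors in $Z_i$ is at least $aDw_v/3$, and $\sum_in_i\le2Dw_v$. At any time of the block, $\N_v(t)$ has at most $5bDw_v$ members that are not steady. So whenever $v$ sees all its steady neighbors in $Z_l$, \eqref{e:avg} applies to the set of steady neighbors that it sees.

Let $t^*$ be the first time at which $|x_v-c_l|>4\delta_j$. It lies in the first $J+1-j$ periods. By symmetry, suppose that $x_v(t^*)>c_l+4\delta_j$. Before $t^*$, the agent $v$ sees all its steady neighbors in $Z_l$. Consider the step at which $x_v$ first exceeds $c_l+2\delta_j$. By \eqref{e:avg}, the steady neighbors it saw had mean above $c_l+\delta_j$, so one of them belongs to a higher center. Hence $c_{l+1}$ exists and
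$$\epsilon-\delta<c_{l+1}-c_l\le\epsilon+3\delta_j.$$
Put
$$y=\frac{n_lc_l+n_{l+1}c_{l+1}}{n_l+n_{l+1}},\qquad I=(c_l+4\delta_j,\ c_{l+1}-4\delta_j).$$
The point $y$ is at least $a\epsilon/12>6\delta_j$ from both centers, so $[y-2\delta_j,y+2\delta_j]\subset I$.

At time $t^*-1$, the agent $v$ sees all its steady neighbors in $Z_l$, and none in $Z_i$ for $i>l+1$. So the steady neighbors it sees have mean at most $y+\delta_j$, and $x_v(t^*)\le y+2\delta_j$. Thus $x_v(t^*)\in I$. From any point of $I$, the steady neighbors that $v$ sees are exactly those in $Z_l\cup Z_{l+1}$. By \eqref{e:avg}, its next opinion is within $2\delta_j$ of $y$, hence again in $I$. So $v$ stays in $I$ throughout period $J+2-j$, and its edges to these neighbors are active and longer than $3\delta_j$.
\end{proof}

There are finitely many possible decompositions. For each block we select the first valid one, if any, in some fixed order. This selection depends only on the process up to time $t_0$.

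\begin{lemma}\label{L:one}
With high probability, the selected decomposition of every quiet block has exactly one center.
\end{lemma}

\begin{proof}
The number of blocks does not depend on $n$, so it suffices to treat one. Put $s=s_{t_0}$, and condition on the clocks that have rung by $s$. Suppose that the selected decomposition has at least two centers. Choose $c,c'\in\mathscr C$ within $\rho/2$ of $c_1,c_2$. Fix disjoint families of half-fuses of types $z^-(c)$ and $z^+(c')$ as in Lemma~\ref{L:half}. By (D2), they contain no agent of $Z$.

Let $\sigma'=\sigma/(3(J+2))$. A \emph{fuse} consists of half-fuses $P,P'$, one from each family, and \emph{anchors} $u\in Z_1$, $u'\in Z_2$, such that:
\begin{itemize}
\item the clocks joining $u$ to the tail of $P$ and $u'$ to the tail of $P'$ ring in $(s,s+\sigma']$;
\item the clock joining the two heads rings in $(s+\sigma',s+2\sigma']$;
\item no other clock at any of these agents, anchors included, rings in $(s,s+\sigma]$.
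\end{itemize}
All sociabilities involved are at least $1/D$. Since the clocks are memoryless, the expected number of fuses is at least
$$\big(nD^{-p_0}\big)^2\Big(\frac{an}{2}\Big)^2\Big(\frac{\sigma'}{2D^2n}\Big)^3e^{-(2\ell+2)\sigma}\ge2nD^{-p}.$$
By the last condition, a fuse is determined by any one of its agents, so distinct fuses are disjoint. Changing one clock therefore changes their number by at most $2$. By the Efron--Stein bound, there are at least $nD^{-p}$ fuses with high conditional probability.

Assume now that the block is quiet. By Lemma~\ref{L:stable}, at least $nD^{-p}/2$ fuses have both anchors within $\delta_J\le\rho/2$ of their centers during the first two periods. All edges of a fuse are present by the first time of the second period, and the edge between the heads appears no earlier than the others. Lemma~\ref{L:fuse} shows that each of these fuses is an active path during at least $\Lambda-\ell$ steps of the second period. The path has at most $2\ell+1$ edges and its ends are at least $\epsilon/2$ apart. By Cauchy--Schwarz, the sum of $\tau_t$ over the block is at least
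$$\frac{nD^{-p}}{2}\,(\Lambda-\ell)\,\frac{\epsilon^2}{4(2\ell+1)}>n.$$
This is impossible in a quiet block.
\end{proof}

By Lemmas~\ref{L:decomp} and~\ref{L:one}, with high probability there is a time $t_0$ with $D\le s_{t_0}<D+\eta$ at which there is a decomposition with a single center $c_1$. Separating the agents with $w_v<\sqrt\theta$ from the rest, (D1) gives
\begin{equation}\label{e:count}
|V\setminus Z|\le\big(\nu((0,\sqrt\theta))+2\sqrt\theta\big)n,
\end{equation}
and the factor of $n$ tends to $0$ with $\theta$. It remains to show that this majority holds together forever.

\begin{proof}[\bf Proof of Theorem~\ref{Thm:leaders}]
Put $\zeta=\min\{\eta,\epsilon\}$, $m_L=q\,\E w_1/2\le m(L)$ and $\eta'=\zeta m_L/100$. Choose $\theta$ so small that \eqref{e:count} gives $|V\setminus Z|\le\eta'n$. By (D1) and (D4), all agents of $Z$ are within $6\delta\le\zeta$ of $g$ at time $t_0$.

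Let $D_j=2^jD$ for $0\le j\le j^*$, where $j^*$ is the first index with $D_j\ge n/\delta$. Put $D_{j^*+1}=\infty$, so that $H(D_{j^*+1})$ is complete and every agent is typical for it. We include the finite $D_j$ in the family of Lemma~\ref{L:graph}. Call a follower $v$ \emph{exposed} to a set $Y$ if
$$\deg_{D_{j+1}}(v,Y)\ge\zeta\deg_{D_j}(v,L)\quad\hbox{for some }j\le j^*.$$
Start from $Y=F\setminus Z$ and add exposed followers one at a time. We claim that the process stops before $\lceil\eta'n\rceil$ have been added.

Otherwise, stop it at that moment. Then $|Y|\le3\eta'n$, and every added follower $v$ has $w_v\ge b$ and is exposed to this $Y$. Fix such $v$ and $j\le j^*$, and put $\pi=\min\{1,D_jw_v/n\}$. Note that $\pi=1$ when $j=j^*$, and that $\pi n\ge b(D_j\wedge n)$. A pair $vu$ belongs to $H(D_{j+1})$ with probability at most $2\pi$, and to $H(D_j)$ with probability at least $\pi w_u/2$. Hence
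$$\E\deg_{D_{j+1}}(v,Y)\le0.06\,\zeta m_L\pi n,\qquad\zeta\,\E\deg_{D_j}(v,L)\ge0.5\,\zeta m_L\pi n.$$
If $v$ is typical for $(D_{j+1},Y)$ and $(D_j,L)$, the two deviations from the means add up to at most $6\xi\pi n/b<0.4\,\zeta m_L\pi n$. So every added follower fails to be typical for one of these pairs for some $j$. By \eqref{e:typ}, at most $Cn/D+C<\eta'n$ agents do. This proves the claim.

We obtain $Y\subset F$ with $|Y|\le\eta n$ such that no follower outside $Y$ is exposed to $Y$. We show by induction that all agents outside $Y$ are within $\zeta$ of $g$ at all times $t\ge t_0$. Let $v\in F\setminus Y$. Since $s_t\in[D_j,D_{j+1}]$ for some $j$, the agent $v$ has $l\ge1$ leaders among its neighbors, and it sees them all. It sees $y<\zeta l$ agents of $Y$, each within $\zeta+\epsilon$ of $g$. Let $z$ count the remaining members of $\N_v(t)$. Then
$$|x_v(t+1)-g|\le\frac{z\zeta+y(\zeta+\epsilon)}{z+y+l}\le\zeta.$$
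Finally, Lemma~\ref{L:energy}(c) with $A=n$ shows that $\tau_t\to0$. Every follower outside $Y$ sees a leader at all times $t\ge t_0$, so its opinion converges to $g$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:HK}]
Choose $\theta\le\eta/4$ so small that \eqref{e:count} gives $|V\setminus Z|\le\eta n/2$. Since $s_t\le D+1$ for all $t$, Lemma~\ref{L:energy}(c) gives $\sum_{t\ge0}\tau_t\le CD^2n$.

No leader holds the majority in place, so we follow a moving center. Put $c(t_0)=c_1$ and $U_j(t_0)=\emptyset$. For $t\ge t_0$, define recursively
\begin{align*}
X_t&=\hbox{the closure of }\ W\cup\bigcup_{t_0\le t'\le t}U_{13}(t'),\qquad Z(t)=Z\setminus X_t,\\
c(t+1)&=\sum_{u\in Z(t)}w_ux_u(t)\Big/\sum_{u\in Z(t)}w_u,\\
U_j(t+1)&=\{v\in Z(t):\ |x_v(t+1)-c(t+1)|>(4j+2)\delta_0\}.
\end{align*}
By construction, the opinions of $Z(t)$ are within $54\delta_0\le\epsilon/2$ of $c(t)$. So all edges of $G(t_0)$ inside $Z(t)$ are active at time $t$. We prove by induction that
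\begin{equation}\label{e:ind}
|X_t|\le n/D\qquad\hbox{and}\qquad|U_0(t)|\le Cn/D.
\end{equation}
This holds at $t_0$. Assume it up to time $t$. For $v\in Z(t)$, let $P_v$ be the set of its $G(t_0)$-neighbors in $Z(t)$. By (D2), the definition of closure and $v\notin W$, property \eqref{e:avg} applies to $P_v$, even after any $bDw_v$ of its members are discarded.

Split $Z(t)$ according to the bins of the opinions at time $t$. By \eqref{e:typ}, all but $Cn/D$ agents are typical at $s_{t_0}$ for all the parts. For such an agent $v\in Z(t)$, replacing opinions by bin midpoints and using \eqref{e:mean} gives
$$\Big|\sum_{u\in P_v}\big(x_u(t)-c(t+1)\big)\Big|\le2\delta Dw_v+18\xi D/\delta\le3\delta Dw_v.$$
So the mean opinion of $P_v$ is within $9\delta/a\le\delta_0$ of $c(t+1)$, and $v\notin U_0(t+1)$ by \eqref{e:avg}. This proves the second part of \eqref{e:ind} at time $t+1$, with the same constant.

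The bound on $U_0(t)$ gives $|c(t+1)-c(t)|\le3\delta_0$. It also allows us to apply Lemma~\ref{L:small}(b), with $\gamma=ab/3$, to the subgraph of $G(t_0)$ on $Z(t)$ and the function $f_v=(|x_v(t)-c(t)|-2\delta_0)_+/\delta_0$. This yields
$$|U_1(t)\cap Z(t)|\le\tau_t.$$
Suppose that $v\in Z(t)$ has fewer than $b^2D$ neighbors in $U_j(t)\cap Z(t)$. Discarding them in \eqref{e:avg} shows that $x_v(t+1)$ is within $(4j+3)\delta_0$ of $c(t)$, so $v\notin U_{j+1}(t+1)$. By Lemma~\ref{L:small}(a),
$$|U_{j+1}(t+1)|\le D^{-1/3}|U_j(t)\cap Z(t)|.$$
These estimates also hold at all earlier times. Hence $U_{13}(t')$ is empty for $t'\le t_0+12$, and $|U_{13}(t')|\le D^{-4}\tau_{t'-12}$ for larger $t'\le t+1$. Therefore
$$|X_{t+1}|\le2\big(ne^{-\sqrt D}+CnD^{-2}\big)\le n/D,$$
which completes the induction.

Let $Z(\infty)=\bigcap_tZ(t)$. By Lorenz's theorem \cite{Lor}, a sequence $x(t+1)=P(t)x(t)$ converges if the stochastic matrices $P(t)$ have positive diagonals, symmetric zero patterns, and positive entries bounded away from $0$. So all opinions converge. The edges of $G(t_0)$ inside $Z(\infty)$ are active forever and $\tau_t\to0$, so the limit is constant on each component of this subgraph.

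By \eqref{e:cross}, these components cannot be divided into two groups that both have mass at least $\delta^2$. Since $m(Z(\infty))>3\delta^2$, one component contains all of $Z(\infty)$ except for a set of mass less than $\delta^2$. That set has at most $\delta^2n/b\le\delta n$ members. In total, at most $\eta n/2+n/D+\delta n\le\eta n$ agents lie outside this component.
\end{proof}

\end{document}
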